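# Stability, Hidden Strong Convexity and $O(1/n)$ Risk Bounds without the Bernstein Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known high probability excess risk bounds of order $O(1/n)$ for general uniformly stable algorithms (Klochkov, Zhivotovskiy, NeurIPS 2021), (Nguyen-Cung, Nguyen, 2026) assume a bounded loss and the Bernstein condition. We show that neither assumption is needed: every $\gamma$-stable empirical risk minimizer has excess risk $O(\gamma\log(1/\delta))$ with probability $1-\delta$. It is even enough to check stability at the point that enters the sample. We then describe all losses for which a consistent algorithm can have $\gamma=O(1/n)$. Once dominated decision rules are discarded, each of these losses satisfies the Bernstein condition and is strongly convex, in a parametrization-free sense, up to a logarithmic factor. This factor cannot be removed, and it reappears in the optimal risk bound for approximate minimizers.

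## 1 Introduction

Strong convexity is the standard source of algorithmic stability. Bousquet and Elisseeff [1] used it for regularized learning, and Shalev-Shwartz, Shamir, Srebro and Sridharan [15] used it to analyze empirical risk minimization (ERM) in problems without uniform convergence. Nearly optimal high probability bounds for stable algorithms came later [5, 2], and their last superfluous logarithm was recently removed in [11].

Let $S=(X_1,\dots,X_n)$ be an i.i.d. sample from a distribution $P$ on $\mathcal X$. Let $\mathcal W$ be any set of decision rules and $\ell:\mathcal X\times\mathcal W\to[0,\infty)$ a loss. Put
$$R(w)=\mathbb E\,\ell(X,w),\qquad R_n(w)=\frac1n\sum_{i=1}^n\ell(X_i,w),\qquad R^*=\inf_{w\in\mathcal W}R(w),$$
and assume $R^*<\infty$. An algorithm $w_n:\mathcal X^n\to\mathcal W$ is (uniformly) *$\gamma$-stable* if replacing one sample point changes $\ell(x,w_n)$ by at most $\gamma$, for every sample and every $x$. Its optimization error is $\Delta_{\rm opt}=R_n(w_n)-\inf_wR_n(w)$.

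The difference $R(w_n)-R_n(w_n)$ typically fluctuates on the scale $1/\sqrt n$, however small $\gamma$ is. Klochkov and Zhivotovskiy [8] kept this fluctuation out of the excess risk by two assumptions. The first is $\ell\le M$. The second is the *Bernstein condition*: each $w$ has a risk minimizer $w^*$ with $\mathbb E(\ell(X,w)-\ell(X,w^*))^2\le B(R(w)-R^*)$. The sharpest form of their bound is due to Nguyen-Cung and Nguyen [12]. With probability at least $1-\delta$,
$$R(w_n)-R^*\lesssim\Delta_{\rm opt}+\mathbb E\Delta_{\rm opt}+\Big(\gamma+\frac{M+B}{n}\Big)\log\frac1\delta.\tag{1}$$

In (1), stability is a property of the algorithm, while $M$ and $B$ describe the loss. Yet in the main application, to $\lambda$-strongly convex and $L$-Lipschitz losses, $n\gamma$, $B$ and the range of the excess loss are all bounded by multiples of $L^2/\lambda$. It is remarked in [8] that stability and the Bernstein condition tend to occur together. This suggests a question:

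*What does the existence of a stable risk minimizer force upon the loss, and is anything left to assume?*

We show that nothing is left to assume. At the rate $\gamma=O(1/n)$, stability forces boundedness, the Bernstein condition and, up to exactly one logarithm, strong convexity.

### 1.1 Main results

Our first result removes $M$ and $B$ from (1).

**Theorem 1.1.** *There is an absolute constant $c$ such that for any loss and any $\gamma$-stable algorithm, with probability at least $1-\delta$,*
$$R(w_n)-R^*\le\Delta_{\rm opt}+\mathbb E\Delta_{\rm opt}+c\gamma\log\frac1\delta.\tag{2}$$
*If $\Delta_{\rm opt}\le\overline\Delta$ for every sample, then with probability at least $1-\delta$,*
$$R(w_n)-R^*\le\overline\Delta+c\sqrt{\gamma\overline\Delta\log\frac1\delta}+c\gamma\log\frac1\delta.\tag{3}$$

The proof of (2) is short. It uses the decomposition of [8], but compares the algorithm with an independent copy of itself instead of a risk minimizer. The leading constant one in (3) takes more work, and every term of (3) is necessary (Section 2.4). The absence of a factor $\log n$ is inherited from [11]. A different way around the Bernstein condition, based on offset Rademacher complexities, is developed in [7].

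For minimizers, most of the definition of stability can also be dropped. We say that $w_n$ has *self-influence* at most $\gamma$ if for all $x,x_1,\dots,x_n$ and all $i$,
$$\ell(x,w_n(x_1,\dots,x_n))-\ell(x,w_n(x_1,\dots,x_{i-1},x,x_{i+1},\dots,x_n))\le\gamma.\tag{4}$$
This is a one-sided, worst-case form of cross-validation stability [9, 10]. It is all that the textbook bound $\mathbb ER(w_n)-R^*\le\gamma$ for ERM uses [14, Chapter 13].

**Theorem 1.2.** *Let $n\ge2$. If $w_n$ has self-influence at most $\gamma$ and $\Delta_{\rm opt}\le\overline\Delta$ for every sample, then it is $(5\gamma+3n\overline\Delta)$-stable. In particular, any ERM satisfying (4) has, with probability at least $1-\delta$,*
$$R(w_n)-R^*\lesssim\gamma\log\frac1\delta .$$

We next ask which losses allow $\gamma=O(1/n)$. Write $\ell_w=\ell(\cdot,w)$ and $Qf=\int f\,dQ$. The minimal risk $\phi(Q)=\inf_wQ\ell_w$ is concave in $Q$. Let $\mathcal P$ be the set of finitely supported distributions, and let $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Define the *curvature* of the problem by
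$$\kappa=\sup_{P\ne Q\in\mathcal P}\ \frac{8}{\|P-Q\|^2}\left(\phi\Big(\frac{P+Q}2\Big)-\frac{\phi(P)+\phi(Q)}2\right).\tag{5}$$

**Assumption 1.1.** *$\mathcal W$ is a compact topological space and each $\ell(x,\cdot)$ is lower semicontinuous.*

This assumption only serves to attain infima. It holds for convex Lipschitz losses on a bounded closed convex subset of a Hilbert space, with the weak topology.

Call $u\in\mathcal W$ *admissible* if $\ell_w\le\ell_u$ on $\mathcal X$ implies $\ell_w=\ell_u$. By compactness and Zorn's lemma, every rule is dominated by an admissible one. Call a sequence of algorithms *consistent* if $\mathbb ER(w_n)\to R^*$ for each $P\in\mathcal P$, at any speed.

**Theorem 1.3.** *Let Assumption 1.1 hold.*

1. *If a consistent sequence of algorithms has self-influence at most $\gamma_n$, then $\liminf_n n\gamma_n\ge\kappa/8$.*
2. *If $\kappa<\infty$, every ERM that returns admissible rules is $\kappa/n$-stable. With probability at least $1-\delta$, it satisfies $R(w_n)-R^*\lesssim\kappa\log(1/\delta)/n$.*

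Thus, if any consistent method has self-influence $O(1/n)$, then ERM has excess risk $O(\log(1/\delta)/n)$ under every distribution.

Suppose that the loss is $\lambda$-strongly convex and $L$-Lipschitz in some norm. Then the midpoint $w$ of two rules $u,v$ satisfies
$$\ell_w\le\frac{\ell_u+\ell_v}2-\frac{\lambda}{8L^2}\|\ell_u-\ell_v\|_\infty^2\quad\text{on }\mathcal X.\tag{6}$$
The existence of such a $w$ is a property of the set of functions $\{\ell_w\}$, independent of its parametrization. It is all that the classical proof of $O(1/n)$-stability needs. Our last main result is a converse.

**Theorem 1.4.** *Let Assumption 1.1 hold and let $\kappa<\infty$. Let $u,v$ be admissible, with $r=\|\ell_u-\ell_v\|_\infty>0$. Then $r\le\kappa$, and there is an admissible $w$ such that*
$$\ell_w\le\frac{\ell_u+\ell_v}2-\frac{r^2}{64\,\kappa\log_2(8\kappa/r)}\quad\text{on }\mathcal X.\tag{7}$$

The logarithm is necessary (Section 2.3). So is the restriction to admissible rules, since dominated functions can be added to the class without changing $\phi$.

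The closest analogue of Theorem 1.3 known to us is the description of mixability by the curvature of $\phi$ relative to the Shannon entropy [17]; see [16] for its relation to the Bernstein condition. Theorem 1.4 resembles the duality between smoothness and strong convexity. That duality does not apply directly, because $\phi$ is smooth only on the simplex. Drori [3] showed that the underlying inequality can fail on a restricted domain, by a small constant factor in his example. Here the failure is unbounded, and we determine its order.

**Additional notation.** We write $f\lesssim g$ when $f\le cg$ for an absolute constant $c$. The symbol $\log x$ means $\max\{\ln x,1\}$, while $\log_2$ is the usual binary logarithm. The empirical distribution is $P_n$, the point mass at $x$ is $\delta_x$, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Algorithms are deterministic. Measurability is assumed throughout; it is automatic for countable $\mathcal X$.

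## 2 Consequences and lower bounds

In Sections 2.1 and 2.2 we assume Assumption 1.1 and $\kappa<\infty$.

### 2.1 The Bernstein condition is automatic

By Theorem 1.4, the losses of admissible rules differ by at most $\kappa$. The same number controls $B$.

**Proposition 2.1.** *Let $P$ be any distribution and $w^*$ an admissible risk minimizer. Then for every admissible $u$,*
$$\mathbb E(\ell(X,u)-\ell(X,w^*))^2\le4\kappa\,(R(u)-R^*).$$

In particular, all admissible risk minimizers have the same loss almost surely. The possibility of several minimizers, allowed in [8], therefore does not arise among admissible rules in this regime.

### 2.2 Approximate minimizers that need not be stable

For strongly convex Lipschitz losses, an optimization error $\Delta$ costs $O(\sqrt{L^2\Delta/\lambda})$ in risk [8, 12]. In general it costs slightly more.

**Proposition 2.2.** *With probability at least $1-\delta$, every admissible $u$ satisfies*
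$$R(u)-R^*\lesssim\sqrt{\kappa\Delta\log\frac\kappa\Delta}+\frac\kappa n\log\frac1\delta,\qquad\text{where }\Delta=R_n(u)-\inf_wR_n(w).$$
*The first term is read as zero when $\Delta=0$.*

### 2.3 A stable problem that is not strongly convex

Let $J$ be finite or countable. Take $s_j\in(0,1/e]$ with $\sum_{j\in J}s_j<\infty$, and put $a_j=s_j\ln(1/s_j)$. Since $a_j^2\le s_j$, the set $\mathcal W=\prod_j[0,a_j]$ is a compact convex subset of $\ell_2(J)$.

An observation is either an index $j\in J$ or a finite set $V\subseteq J$. With $b(w)=\sum_js_jw_j$ and $\max\emptyset=0$, define the convex loss
$$\ell(V,w)=b(w)+\max_{j\in V}w_j,\qquad\ell(j,w)=b(w)+s_je^{-w_j/s_j}.\tag{8}$$

**Proposition 2.3.** *For the loss (8), ERM is unique and $12/n$-stable for all $n$, so $\kappa\le96$. Moreover:*

1. *If $J$ is infinite, there are admissible pairs $u,v$ with $r=\|\ell_u-\ell_v\|_\infty>0$ arbitrarily small such that $\ell_w\le(\ell_u+\ell_v)/2-\eta$ is possible only for $\eta\le r^2/(2\log(1/r))$.*
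2. *For every $n$ and $\Delta\in(0,e^{-2}]$, one can choose $J$, $(s_j)$ and $P$ so that, with probability at least $1-1/e$, some admissible rule has optimization error $\Delta$ and excess risk at least $\sqrt{\Delta\log(1/\Delta)/8}$.*

Hence the logarithms in (7) and in the first term of Proposition 2.2 are sharp. By (6), the class in part 1 is not strongly convex and Lipschitz under any parametrization or norm. Part 2 uses the unseen-coordinate device of [15], with a maximum over a random set as in [4].

### 2.4 Tightness of Theorems 1.1 and 1.2

The coefficient of $\mathbb E\Delta_{\rm opt}$ in (2) cannot be lowered. Take $\mathcal X=\mathcal W=\{0,1\}$, $\ell(x,w)=xw$, $w_n\equiv1$ and $P(1)=1/(2n)$. Then $\gamma=0$, the excess risk equals $\mathbb E\Delta_{\rm opt}$, and $\Delta_{\rm opt}=0$ with probability at least $1/2$.

For (3), let $k=n\gamma/12$ and $\overline\Delta\le k$. Take $P$ uniform on $\{-1,1\}$, $\mathcal W=[-2,2]$ and $\ell(x,w)=k(w-x)^2$. If $\overline X$ is the sample mean, then $w_n=\overline X+(\overline\Delta/k)^{1/2}$ is $\gamma$-stable and has optimization error $\overline\Delta$. Its excess risk is
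$$\overline\Delta+2\sqrt{k\overline\Delta}\;\overline X+k\overline X^2.$$
For a small absolute constant $c_0$ and $e^{-c_0n}\le\delta\le c_0$, we have $\overline X\gtrsim\sqrt{\log(1/\delta)/n}$ with probability greater than $\delta$. This matches all three terms of (3).

Finally, Theorem 1.2 preserves the bound $O(\gamma\log(1/\delta))$ as long as $\overline\Delta\lesssim\gamma/n$. This accuracy is needed, up to a factor $\log^2n$.

**Proposition 2.4.** *For all $n\ge2$ and $\gamma,\overline\Delta>0$, there are a learning problem and an algorithm with self-influence at most $\gamma$ and $\Delta_{\rm opt}\le\overline\Delta$ on every sample, such that $R(w_n)-R^*\ge\sqrt{n\gamma\overline\Delta}$ with probability at least $1/(8n^4)$.*

## 3 Proofs

We use the following special case of [11, Theorem 1]. The same statement with an extra factor of order $\log n$ is [2, Theorem 4].

**Theorem.** *Let $h_1,\dots,h_n$ be real functions of independent variables $X_1,\dots,X_n$, with $\mathbb E[h_i\mid X_i]=0$ and $\mathbb E[h_i\mid(X_j)_{j\ne i}]=0$ almost surely. If changing any $X_j$ with $j\ne i$ changes $h_i$ by at most $\beta$, then $\|\sum_ih_i\|_p\le16pn\beta$ for all $p\ge2$.*

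We also use Freedman's inequality [6]. If martingale differences are bounded in absolute value by $b$ and their conditional variances sum to at most $v$, then with probability at least $1-\delta$ their sum is at most
$$c\big(\sqrt{v\log(1/\delta)}+b\log(1/\delta)\big).\tag{9}$$

For a distribution $Q$, let $\bar\ell_Q(x)=\mathbb E_{S\sim Q^n}\ell(x,w_n(S))$. Being an average of losses, it satisfies
$$Q'\bar\ell_Q\ge\phi(Q')\quad\text{for every distribution }Q'.\tag{10}$$
If $w_n$ is $\gamma$-stable, the losses of any two outputs differ by at most $n\gamma$, so $\bar\ell_Q$ is finite. The usual exchange of a sample point and a test point [1] gives
$$P\bar\ell_P=\mathbb ER(w_n)\le\mathbb ER_n(w_n)+\gamma\le R^*+\mathbb E\Delta_{\rm opt}+\gamma.\tag{11}$$

The first lemma is [8, Lemma 3.1] combined with [11]. We repeat the argument to confirm that it needs no bound on the loss.

**Lemma 3.1.** *For a $\gamma$-stable algorithm, $\xi=(P-P_n)(\ell_{w_n}-\bar\ell_P)$ satisfies $\|\xi\|_p\le33\gamma p$ for $p\ge2$.*

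*Proof.* Put $f_S=\ell_{w_n(S)}-\bar\ell_P$. Then $|f_S|\le n\gamma$ and $\mathbb Ef_S(x)=0$ for every $x$. Let $S^{(i)}$ be $S$ with $X_i$ replaced by an independent copy $X_i'$. The functions $h_i=\mathbb E_{X_i'}[Pf_{S^{(i)}}-f_{S^{(i)}}(X_i)]$ satisfy the theorem above with $\beta=2\gamma$, and $|n\xi-\sum_ih_i|\le2n\gamma$. ∎

The second lemma says that $\bar\ell_P$ stays nearly optimal when $P$ is perturbed.

**Lemma 3.2.** *Let $w_n$ be $\gamma$-stable with $\Delta_{\rm opt}\le\overline\Delta$ on every sample, and let $\varepsilon=\overline\Delta+\gamma$. If $\phi(P)$ and $\phi(Q)$ are finite, then*
$$Q\bar\ell_P\le\phi(Q)+2\varepsilon+2n\gamma\|P-Q\|^2.$$

*Proof.* Let $f=\bar\ell_P-\bar\ell_Q$. Coupling the two samples coordinatewise gives $\|f\|_\infty\le n\gamma\|P-Q\|$. By (10) and (11), $Pf\le\varepsilon$ and $Q\bar\ell_Q\le\phi(Q)+\varepsilon$. Now use $Q\bar\ell_P=Q\bar\ell_Q+Pf+(Q-P)f$. ∎

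### 3.1 Proof of Theorem 1.1

By (10) with $Q'=P_n$,
$$R(w_n)-P\bar\ell_P=\xi+R_n(w_n)-P_n\bar\ell_P\le\xi+\Delta_{\rm opt}.$$
Lemma 3.1 and Markov's inequality with $p=2\log(1/\delta)$ give $\xi\lesssim\gamma\log(1/\delta)$ with probability at least $1-\delta$. Together with (11), this proves (2).

We turn to (3). If $\gamma=0$, it follows from (11). Otherwise put
$$\varepsilon=\overline\Delta+\gamma,\qquad K=n\gamma,\qquad s=\sqrt{\varepsilon/K},\qquad T=\sqrt{\gamma\varepsilon\log(1/\delta)}+\gamma\log(1/\delta).$$
It suffices to show that $Z=R(w_n)$ satisfies $Z-R^*-\varepsilon\lesssim T$ with probability at least $1-\delta$. If $s>1/2$, then $n\gamma^2\le4\gamma\varepsilon$, and this follows from (11) and from (9) applied to the Doob martingale of $Z$. Assume now that $s\le1/2$.

*Step 1: a variance bound outside a rare set.* Fix $v\in\mathcal W$ with $R(v)\le R^*+\gamma$ and let $h=\bar\ell_P-\ell_v$, so that $Ph\ge-\varepsilon$. Take $x\in\mathcal X$ and $\psi:\mathcal X\to[0,1]$ with $P\psi\le s$. The distribution $Q=(1-\psi)P+(P\psi)\delta_x$ has $\|P-Q\|\le s$, so Lemma 3.2 gives $Qh\le4\varepsilon$. Therefore
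$$P[\psi\,(h(x)-h)]=(Q-P)h\le5\varepsilon.$$
The choice $\psi\equiv s$ shows that $\sup h<\infty$. Hence $\rho=\sup h-h\ge0$ satisfies $P[\psi\rho]\le5\varepsilon$ for all such $\psi$.

Let $\tau=5\varepsilon/s\le5K$. We have $P(\rho>\tau)\le s$, since otherwise $\psi=s\mathbf 1_{\rho>\tau}/P(\rho>\tau)$ would violate the last bound. Taking $\psi=\mathbf 1_{\rho>\tau}$ gives $P[\rho\mathbf 1_{\rho>\tau}]\le5\varepsilon$. Consequently,
$$q:=P(\rho>5K)\le\frac\varepsilon K\le\frac14,\qquad P[\rho^2\mathbf 1_{\rho\le5K}]\le\tau^2+25K\varepsilon=50K\varepsilon.\tag{12}$$

*Step 2: averaging over the rare points.* Draw $Y_1,\dots,Y_n$ independently from $P(\cdot\mid\rho\le5K)$. Independently for each $i$, set $X_i=Y_i$ with probability $1-q$, and otherwise draw $X_i$ from $P(\cdot\mid\rho>5K)$. Then $S\sim P^n$. By the definition of $\xi$,
$$Z-R(v)=R_n(w_n)-R_n(v)+\xi+(P-P_n)h\le\overline\Delta+\xi+(P_n-P)\rho.$$
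Conditioning on $Y=(Y_1,\dots,Y_n)$, we get
$$\mathbb E[Z\mid Y]\le R^*+\varepsilon+\mathbb E[\xi\mid Y]+\frac{1-q}n\sum_{i=1}^n\big(\rho(Y_i)-\mathbb E\rho(Y_i)\big).$$
Each of the last two terms is $\lesssim T$ with probability at least $1-\delta/3$. For the first, use Lemma 3.1 and Jensen's inequality. For the second, use (9) and (12).

*Step 3: fluctuations caused by the rare points.* Given $Y$, the $X_i$ are independent. The $i$th Doob increment of $Z$ is a centered function of $X_i$ with oscillation at most $\gamma$. Since $X_i=Y_i$ with probability $1-q$, its conditional variance is at most $q\gamma^2$. As $nq\gamma^2\le\gamma\varepsilon$, inequality (9) gives $Z-\mathbb E[Z\mid Y]\lesssim T$ with probability at least $1-\delta/3$. A union bound finishes the proof. ∎

### 3.2 Proof of Theorem 1.2

Fix two positions in the sample and freeze the other $n-2$ points. Let $w_{ab}$ be the output when these positions hold $a$ and $b$. Put $d(x)=\ell(x,w_{xx})$ and $D=n\overline\Delta$. Two applications of (4) give
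$$\ell(x,w_{ab})\le d(x)+2\gamma\quad\text{for all }a,b,x.\tag{13}$$

On its own sample, $w_{ab}$ has total loss at most that of $w_{xx}$ plus $D$. The same holds with the roles exchanged. When we add these two inequalities, the frozen points cancel:
$$2\big(d(x)-\ell(x,w_{ab})\big)\le\big(\ell(a,w_{xx})-\ell(a,w_{ab})\big)+\big(\ell(b,w_{xx})-\ell(b,w_{ab})\big)+2D.\tag{14}$$
For $x=a$, this and (4) yield
$$d(a)-\ell(a,w_{ab})\le\ell(b,w_{aa})-\ell(b,w_{ab})+2D\le\gamma+2D.$$
Similarly, $d(b)-\ell(b,w_{ab})\le\gamma+2D$.

For general $x$, (13) gives $\ell(a,w_{xx})\le d(a)+2\gamma$ and $\ell(b,w_{xx})\le d(b)+2\gamma$. Each bracket on the right of (14) is thus at most $3\gamma+2D$. We conclude that
$$d(x)-3\gamma-3D\le\ell(x,w_{ab})\le d(x)+2\gamma.$$
This interval does not depend on $(a,b)$, which proves stability. The risk bound follows from (2). ∎

### 3.3 Proof of Theorem 1.3

*Part 1.* Suppose that $n\gamma_n\to K<\infty$ along a subsequence, and take all limits along it. Let $P\in\mathcal P$ and $Q=(1-t)P+t\delta_x$. A sample from $Q$ is obtained from a sample from $P$ by overwriting each point with $x$ independently with probability $t$. Hence (4) gives
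$$\bar\ell_P(x)\le\bar\ell_Q(x)+n\gamma_nt.$$
Consistency and (10) give $P\bar\ell_P\le P\bar\ell_Q+o(1)$. Combining these with weights $t$ and $1-t$, we obtain
$$Q\bar\ell_P\le Q\bar\ell_Q+Kt^2+o(1)=\phi(Q)+Kt^2+o(1).$$
By averaging over $x$ and using concavity of $\phi$, the bound $Q\bar\ell_P\le\phi(Q)+Kt^2+o(1)$ extends to $Q=(1-t)P+tN$ for any $N\in\mathcal P$.

Any $Q_0,Q_1\in\mathcal P$ have this form with a common $P$ and $t=\|Q_0-Q_1\|$. By (10),
$$\phi\Big(\frac{Q_0+Q_1}2\Big)\le\frac{Q_0\bar\ell_P+Q_1\bar\ell_P}2\le\frac{\phi(Q_0)+\phi(Q_1)}2+Kt^2+o(1).$$
Thus $\kappa\le8K$.

*Part 2.* For finite $A\subseteq\mathcal X$, let $\mathcal P_A$ be the simplex of distributions on $A$. Call a real function $f$ a *majorant on $A$* if $Qf\ge\phi(Q)$ for all $Q\in\mathcal P_A$, and a *majorant* if this holds for every finite $A$. Every $\ell_w$ is a majorant. The next lemma recovers the admissible losses from the derivative of $\phi$, in the spirit of Savage's representation [13] and Wald's complete class theorem [18].

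**Lemma 3.3.** *If Assumption 1.1 holds and $\kappa<\infty$, there are majorants $g_P$, $P\in\mathcal P$, with the following properties.*

- (a) *$Pg_P=\phi(P)$ and $\|g_P-g_Q\|_\infty\le\kappa\|P-Q\|$.*
- (b) *If $f$ is a majorant on $A$ and $P\in\mathcal P_A$, then $g_P-f\le2\sqrt{\kappa(Pf-\phi(P))}$ on $A$.*
- (c) *For every majorant $f$, there is $w\in\mathcal W$ with $\ell_w\le f$.*
- (d) *Every admissible minimizer of $w\mapsto P\ell_w$ has loss $g_P$. The loss of every admissible rule lies in the closure of $\{g_P:P\in\mathcal P\}$ under pointwise convergence.*

*Proof.* (a) Fix $A$. On the relative interior of $\mathcal P_A$, the concave function $\phi$ is locally Lipschitz. Convolution with a smooth probability kernel of small support preserves both concavity and the bound (5). So a mollification $\tilde\phi$ satisfies
$$0\le-D^2\tilde\phi[\nu,\nu]\le\kappa\|\nu\|^2$$
for signed measures $\nu$ of total mass zero, where $\|\nu\|=\frac12\sum_x|\nu(x)|$. The Cauchy–Schwarz inequality gives $|D^2\tilde\phi[\nu,\nu']|\le\kappa\|\nu\|\|\nu'\|$. Integrate along a segment and shrink the kernel. By the Arzelà–Ascoli theorem, $\phi$ is differentiable in the interior, and for $x,y\in A$,
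$$\big|(D\phi(P)-D\phi(Q))[\delta_x-\delta_y]\big|\le\kappa\|P-Q\|.\tag{15}$$

For interior $P$, exactly one majorant $g^A_P\in\mathbb R^A$ satisfies $Pg^A_P=\phi(P)$. Indeed, the loss of any minimizer is one, and differentiability forces $g_P^A(x)-g_P^A(y)=D\phi(P)[\delta_x-\delta_y]$. By (15), the oscillation of $g_P^A-g_Q^A$ is at most $\kappa\|P-Q\|$. So is its supremum norm, because
$$P(g^A_P-g^A_Q)\le0\le Q(g^A_P-g^A_Q).$$

Extend $P\mapsto g_P^A$ to $\mathcal P_A$ by continuity. Each $g^A_P$ is a majorant on $A$ and a limit of losses restricted to $A$. The inequalities $Pg_P^A\le P\ell_w$ pass to the limit, so $Pg_P^A=\phi(P)$. If $A\subseteq A'$, then $g_P^{A'}=g_P^A$ on $A$. This holds by uniqueness when $P$ has support $A$, and by continuity for all $P\in\mathcal P_A$. These functions therefore define $g_P$ on $\mathcal X$.

(b) Let $x\in A$, $t\in(0,1]$ and $Q=(1-t)P+t\delta_x$. By (a),
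$$(1-t)Pf+tf(x)\ge\phi(Q)=(1-t)Pg_Q+tg_Q(x)\ge(1-t)\phi(P)+t(g_P(x)-\kappa t).$$
With $\alpha=Pf-\phi(P)$, this reads $g_P(x)-f(x)\le(1-t)\alpha/t+\kappa t$. Take $t=1$ if $\alpha\ge\kappa$. Otherwise take $t=\sqrt{\alpha/\kappa}$, or let $t\to0$ when $\alpha=0$.

(c) The function $Q\mapsto Qf-\phi(Q)=Q(f-g_Q)$ is continuous on $\mathcal P_A$. Let $\alpha\ge0$ be its minimum, attained at $Q_A$. Then $f-\alpha$ is a majorant on $A$, and (b) at $Q_A$ gives
$$g_{Q_A}\le f-\alpha\le f\quad\text{on }A.\tag{16}$$
On $A$, the function $g_{Q_A}$ is a limit of losses. Hence the closed sets $\{w:\ell(x,w)\le f(x)+\eta\}$, for $x\in\mathcal X$ and $\eta>0$, have the finite intersection property. Compactness gives a common point.

(d) By (c), some $w$ has $\ell_w\le g_P$. By (b), any minimizer $u$ for $P$ has $g_P\le\ell_u$. If $u$ is admissible, then $\ell_u=g_P$.

Now let $u$ be any admissible rule, and apply (16) to $f=\ell_u$. By (a) and Tychonoff's theorem, the net $(g_{Q_A})_A$ has a pointwise cluster point $g$. This is a majorant with $g\le\ell_u$. Property (c) and admissibility force $g=\ell_u$. ∎

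By (d), an ERM returning admissible rules has loss $g_{P_n}$. Replacing one point moves $P_n$ by at most $1/n$. Part 2 now follows from (a) and (2). ∎

### 3.4 Proof of Theorem 1.4

Property (b) is one-sided: we can always add mass at a point, but we cannot always remove it. The opposite inequality is obtained by chaining along a segment. Equally spaced chains were used in [3]; we need a geometric one.

**Lemma 3.4.** *For every admissible $u$, every $Q\in\mathcal P$ and every integer $m\ge1$,*
$$\|\ell_u-g_Q\|_\infty\le2\sqrt{\kappa m\,(Q\ell_u-\phi(Q))}+\kappa2^{-m}.$$

*Proof.* Property (b) bounds $g_Q-\ell_u$. The required bound on $\ell_u(x)-g_Q(x)$ involves finitely many values of $\ell_u$, so by (d) we may assume $\ell_u=g_P$. Put
$$Q_k=Q+2^{-k}(P-Q),\qquad f_k=g_{Q_k}-g_{Q_{k+1}},\qquad\alpha_k=-Q_kf_k=Q_kg_{Q_{k+1}}-\phi(Q_k)\ge0.$$
Property (b) gives $f_k\le2\sqrt{\kappa\alpha_k}$. Since $Q=2Q_{k+1}-Q_k$ and $Q_{k+1}f_k\ge0$, we also have $Qf_k\ge\alpha_k$. Summing over $k$,
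$$\sum_{k=0}^{m-1}\alpha_k\le Q(g_P-g_{Q_m})\le Qg_P-\phi(Q).$$
Finally, $g_P-g_Q=\sum_{k<m}f_k+(g_{Q_m}-g_Q)$. Bound the sum by the Cauchy–Schwarz inequality and the remainder by (a). ∎

Properties (a) and (d) give $r\le\kappa$. Choose $m=\lceil\log_2(4\kappa/r)\rceil\le\log_2(8\kappa/r)$. For $Q\in\mathcal P$, let $\alpha=Q(\ell_u+\ell_v)/2-\phi(Q)$. Applying Lemma 3.4 to $u$ and $v$ and using concavity of the square root, we get
$$r\le4\sqrt{\kappa m\alpha}+r/2.$$
Thus $\alpha\ge r^2/(64\kappa m)$ for every $Q$, so the right side of (7) is a majorant. Property (c) provides $w$, which we replace by an admissible rule dominating it. ∎

### 3.5 Proofs of Propositions 2.1 and 2.2

For Proposition 2.1, put $f=\ell_u-\ell_{w^*}$, $\mu=Pf$ and $\sigma^2=P(f-\mu)^2$. Since $|f|\le\kappa$, we may assume $\kappa>0$. For $|\theta|\le1/(2\kappa)$, the measure $Q=(1-\theta(f-\mu))P$ is a distribution with $\|Q-P\|\le|\theta|\sigma/2$ and $Qf=\mu-\theta\sigma^2$.

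Consider the ERM of Theorem 1.3 at sample size $n$. Let $h_n=\bar\ell_P-\ell_{w^*}$ and $c_n=P[(f-\mu)h_n]$. We have $Ph_n\ge0$ and $\phi(Q)\le\min\{Q\ell_{w^*},Q\ell_u\}$, so Lemma 3.2 gives
$$-\theta c_n\le Qh_n\le\min\{0,\mu-\theta\sigma^2\}+\frac{2\kappa}n+\frac{\kappa\theta^2\sigma^2}2.$$
The choices $\theta=\pm1/(2\kappa\sqrt n)$ show that $c_n\to0$. Now take $\theta=1/(2\kappa)$ and let $n\to\infty$. This gives $\sigma^2\le8\kappa\mu/3$, and hence $Pf^2=\sigma^2+\mu^2\le4\kappa\mu$. ∎

For Proposition 2.2, write
$$R(u)-R^*\le\|\ell_u-g_{P_n}\|_\infty+(Pg_{P_n}-R^*).$$
Theorem 1.3 bounds the second term. For the first, apply Lemma 3.4 with $Q=P_n$ and $m=\max\{1,\lceil\log_2(\kappa/\Delta)\rceil\}$, so that $\kappa2^{-m}\le\sqrt{\kappa\Delta}$. If $\Delta=0$, let $m\to\infty$. ∎

### 3.6 Proof of Proposition 2.3

Let $w,w'$ be minimizers for $P,P'\in\mathcal P$. Put $t=\|P-P'\|$ and $d=w'-w$, and write $|d|$ for the Euclidean norm. Decreasing a coordinate does not increase any maximum in (8). Optimality therefore implies
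$$w_j>0\ \Longrightarrow\ P(j)e^{-w_j/s_j}\ge s_j,\tag{17}$$
and likewise for $w'$ and $P'$.

Consider the convex functions $F(\theta)=P\ell_{w+\theta d}$ and $G(\theta)=P'\ell_{w+\theta d}$ on $[0,1]$. They are minimized at $0$ and $1$ respectively, so $G'\le0\le F'$ almost everywhere. Each function $\ell(x,\cdot)-b(\cdot)$ is $1$-Lipschitz, and $b$ cancels in $F-G$. Hence, almost everywhere,
$$|F'+G'|\le F'-G'\le2t|d|.$$

If $d_j\ne0$, then (17), applied to the larger of $w_j$ and $w'_j$, gives
$$(P(j)+P'(j))\,e^{-(w_j+\theta d_j)/s_j}\ge s_j\quad\text{for all }\theta\in[0,1].$$
The $j$th exponential term of $F+G$ thus has second derivative at least $d_j^2$. So $F'+G'$ increases by at least $|d|^2$ across $(0,1)$, and $|d|\le4t$.

The last display also gives $\sum_{j:d_j\ne0}s_j\le2$, whence $|b(w)-b(w')|\le2|d|$. It follows that $\|\ell_w-\ell_{w'}\|_\infty\le3|d|\le12t$. Minimizers are therefore unique, and hence admissible, and ERM is $12/n$-stable. It is consistent by (11), so Theorem 1.3 gives $\kappa\le96$.

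The minimizer for the point mass at $\emptyset$ is $0$. The minimizer for the point mass at $j$ is the vector $z_j$ with $j$th coordinate $a_j$ and all others zero. Both are admissible.

*Part 1.* For $u=0$ and $v=z_j$, we have $r=(1+s_j)a_j\ge s_j$, attained at $V=\{j\}$. This tends to zero with $s_j$. Evaluate $\ell_w\le(\ell_u+\ell_v)/2-\eta$ at $\emptyset$. Since losses are nonnegative,
$$\eta\le\frac{s_ja_j}2=\frac{a_j^2}{2\ln(1/s_j)}\le\frac{r^2}{2\log(1/r)}.$$

*Part 2.* Take $|J|=2^n$ and $s_j=s$, where $s\le1/e$ solves $s^2\ln(1/s)=\Delta$. Let $P$ be uniform on the subsets of $J$. Each index is missed by all $n$ observed sets with probability $2^{-n}$, independently of the other indices. So with probability at least $1-1/e$, some $j$ is missed. Then $R_n(z_j)=\Delta$ and $R(z_j)\ge a_j/2$, while $R_n(0)=R(0)=0$. Since $\Delta\ge s^2$, we have $a_j^2=\Delta\ln(1/s)\ge\Delta\log(1/\Delta)/2$. ∎

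### 3.7 Proof of Proposition 2.4

Choose a prime $q\in[n^2,2n^2]$ and put $a=2\sqrt{n\gamma\overline\Delta}$. Let $P$ be uniform on $\mathcal X=\mathbb Z_q$, with $\mathcal W=[0,a]^{\mathcal X}$ and $\ell(x,w)=w(x)$.

The sample has distinct entries with probability at least $1/2$. Hence there is a set $C$ of samples with distinct entries, of probability at least $1/(2q^2)\ge1/(8n^4)$, on which $\sum_ix_i$ and $\sum_iix_i$ are constant modulo $q$. Two different elements of $C$ differ in at least three positions.

Say that $x$ is *flagged* for $S$ if $S$ is obtained from an element of $C$ that does not contain $x$ by overwriting some positions, possibly none, with $x$. If $x$ is flagged and occurs $m$ times in $S$, set $w_n(S)(x)=\max\{a-\gamma m,0\}$. Otherwise set $w_n(S)(x)=0$. A flagged point stays flagged when it is inserted into the sample, so (4) holds.

At most one value occurring in $S$ is flagged. Indeed, suppose that $x\ne y$ both occur and are flagged, with witnesses $S_x,S_y\in C$. Since the witnesses have distinct entries, $x$ and $y$ occur once each. Then $S_x$ and $S_y$ differ in at most two positions, so they coincide. But $S_x$ contains $y$ and $S_y$ does not, a contradiction. Therefore
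$$\Delta_{\rm opt}\le\max_{m\ge0}\frac{m(a-\gamma m)}n\le\frac{a^2}{4n\gamma}=\overline\Delta.$$
If $S\in C$, every point outside $S$ is flagged, and $R(w_n)-R^*\ge a(1-n/q)\ge a/2$. ∎
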